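# The Price of Negation in Learning Length-Bounded Formal Systems and Island Wrappers with Few Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Length-bounded elementary formal systems with at most $k$ rules are learnable from positive data. Grieser, Jantke, Lange, and Thomas showed that this fails for $k\ge2$ once stratified negation is admitted. Yet their island wrappers, which use negation, are learnable if the anchor languages have bounded cardinality. We determine how far both results extend.

Consider length-bounded systems with at most $k$ rules, at most $m<k$ of which are ordinary rules below an odd number of negations. The smallest team that learns them from positive data has exactly $m+1$ members. A single learner needs exactly $m$ negative counterexamples in the worst case.

Next, over at least two letters, consider island wrappers for $n$-tuples whose anchor languages are each defined by a length-bounded system with at most $k\ge2$ rules. If these systems are free of negation, one learner suffices, even if the positions of the extracted strings are withheld. If they may use negation, the optimal team size is $2n(k-2)+1$. When examples and counterexamples carry positions and arbitrary length-bounded systems may be conjectured, the optimal number of counterexamples is $(2n-1)(k-1)$ in the first case and $2n(k-1)-1$ in the second. The former number is already necessary for anchor languages with at most $k$ words.

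## 1 Motivation

A user who trains an extraction system highlights passages that should be extracted. The system therefore sees positive examples. A useful wrapper, however, also states exceptions: a field must not run across its closing delimiter, or a delimiter may be any string of a certain shape apart from a few.

Positive examples give no direct evidence of an exception. There are two simple remedies. The system may offer several candidate wrappers, one of which is eventually right. Alternatively, the user may point out something that was extracted wrongly.

Both remedies take the user's time. We ask how many candidates and how many complaints are needed, and we answer exactly in terms of the rules of the target.

## 2 Introduction

Consider the following document.

```
<ol><li>A. Doe, <i>Trees</i></li><li>B. Roe (ed.), <i>Words</i></li></ol>
```

Figure 1.

An island wrapper [6] extracts the strings that stand between a left and a right anchor and contain no right anchor. With the left anchor "`<li>`" and the right anchor "`, <i>`", it extracts `A. Doe` and `B. Roe (ed.)`. Now admit "` (ed.)`" as a second right anchor. The wrapper gains `B. Roe` and loses `B. Roe (ed.)`. Thus, adding a rule can remove an extraction.

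This cannot happen in elementary formal systems (EFSs), and Shinohara [13] proved that length-bounded EFSs with at most $k$ rules are learnable from text. To describe wrappers, Grieser, Jantke, Lange, and Thomas [6] introduced advanced EFSs (AEFSs), which add stratified negation. They showed that two rules already destroy learnability (Theorem 8 of [6]), and that island wrappers with at most $k$ words per anchor language are learnable from marked text (Theorem 11 of [6]). Subsequent work developed the theory of AEFSs [10], split wrapper learning into subproblems [7], and studied interaction with the user [5].

We measure the distance from learnability by the size of a team of learners (cf. [14, 3]) and by the number of negative counterexamples (cf. [8, 9]). Figure 2 lists our results. All values are exact, and all systems are length-bounded. The wrappers extract $n$-tuples over at least two letters, and their counterexamples carry positions.

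| Targets | Team size | Counterexamples |
|---|---|---|
| AEFSs with $\le k$ rules, $\le m$ of them negative ($m<k$) | $m+1$ | $m$ |
| AEFSs with $\le k$ rules | $k$ | $k-1$ |
| Wrappers, $\le k$ words per anchor language | $1$ (cf. [6]) | $(2n-1)(k-1)$ |
| Wrappers, anchors given by EFSs with $\le k$ rules | $1$ | $(2n-1)(k-1)$ |
| Wrappers, anchors given by AEFSs with $\le k$ rules ($k\ge2$) | $2n(k-2)+1$ | $2n(k-1)-1$ |

Figure 2.

The first row contains Shinohara's theorem and Theorem 8 of [6] as special cases. The third row is a lower bound on every learner for the class in Theorem 11 of [6]. The fourth row extends that theorem to infinite anchor languages. By the last row, wrappers over two-rule AEFSs are learnable although their anchor languages are not, and three rules are too many.

For abstract language classes, Charikar, Pabbaraju, and Tewari [3] characterized learning with a list of guesses by a recursive version of Angluin's condition [1]. Our Lemma 3 is a form of their lower bound, and the cofinite languages used in Theorem 1 are the standard hard example. The contributions here are the matching computable learners for AEFSs and the upper and lower bounds for wrappers.

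## 3 Advanced Elementary Formal Systems

### 3.1 Systems and Negative Rules

Fix a finite alphabet $\Sigma$ containing a letter $a$. A *pattern* is a non-empty string of letters and variables. An *atom* has the form $A=q(\pi_1,\dots,\pi_d)$, where $q$ is a predicate and the $\pi_i$ are patterns. Its length is $|A|=\sum_i|\pi_i|$. Substitutions replace variables by non-empty words.

An *ordinary rule* has the form $A\leftarrow B_1,\dots,B_h$ with $h\ge0$. Its *length* is $|A|$. It is *length-bounded* if $|A\sigma|\ge\sum_i|B_i\sigma|$ for every substitution $\sigma$. A *negation rule* has the form $q(x_1,\dots,x_d)\leftarrow \mathit{not}\ q'(x_1,\dots,x_d)$. The *dependency graph* has an edge from the head predicate of each rule to each predicate in its body. Edges that come from negation rules are *negation edges*.

The following definition unfolds the inductive one in [6].

**Definition 1** *An AEFS is a finite set of rules in which the head predicate of a negation rule heads no other rule, and no cycle contains a negation edge. An EFS is an AEFS without negation rules. A* system *is an AEFS whose ordinary rules are length-bounded, together with an output predicate.*

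The semantics is the usual stratified one. The strongly connected components of the dependency graph are evaluated bottom-up, using least fixed points for ordinary rules and complementation in $(\Sigma^+)^d$ for negation rules.

We write $L(S)$ for the set of tuples that satisfy the output predicate. Membership in $L(S)$ is decidable uniformly in $S$, since the truth of a ground atom depends only on ground atoms that are no longer. The *size* $|x|$ of a tuple $x$ is its total length. Output predicates are unary unless stated otherwise. We identify systems that differ only in the names of predicates and variables.

**Definition 2** *A predicate is* negative *if some path from the output predicate to it has an odd number of negation edges. A* negative rule *is an ordinary rule with a negative head predicate. By $\mathcal L^{k,m}$ we denote the class of languages defined by systems with at most $k$ rules, at most $m$ of which are negative.*

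A negative rule requires the presence of a negation rule. Hence $\mathcal L^{k,k-1}$ is the class $\mathcal L(lb\text{-}\mathcal{AE}^k)$ of [6]. In the proofs, $\nu(S)$ denotes the number of negative rules of $S$ that have length at least 2.

### 3.2 Truncation

Discarding rules that are too long to matter is the idea behind Shinohara's theorem [13]. We need to know how it interacts with negation.

For $\ell\ge1$, let $S|\ell$ arise from $S$ by deleting all ordinary rules longer than $\ell$, and then all rules whose head predicate is unreachable from the output predicate. Every negative rule of $S|\ell$ is a negative rule of $S$.

**Lemma 1**

1. *$L(S|\ell)$ and $L(S)$ agree on all tuples of size at most $\ell$.*
2. *Given $k$, $\ell$, and the output arity, there are only finitely many systems $S$ with at most $k$ rules and $S=S|\ell$. They can be listed effectively.*
3. *If $S$ has no negative rule longer than $\ell$, then $L(S|\ell)\subseteq L(S)$.*

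*Proof.* Unreachable rules do not affect the output. So in (1) and (3) it suffices to consider the system $S'$ obtained by deleting the long rules.

(1) In a ground instance of a rule, no body atom is longer than the head. A deleted rule has no instance with a head of length at most $\ell$. By induction over components and derivations, all ground atoms of length at most $\ell$ keep their truth values.

(2) Substituting a letter for each variable shows that the body of an ordinary rule has total length at most $\ell$. Negation rules preserve arity, so no reachable predicate has an arity above both $\ell$ and the output arity. Thus all rules have bounded size.

(3) We claim that, on passing from $S$ to $S'$, a predicate reachable in $S$ by an even path can only shrink, and one reachable by an odd path can only grow. Here parity refers to the number of negation edges.

We proceed bottom-up over the components of $S$. For the head of a negation rule, the claim follows from the claim for its body with the opposite parity. If any other component is reachable with some parity, then so are all its predicates and all predicates in the bodies of its rules. In the even case, its inputs and its set of rules can only shrink, and hence so can its least fixed point. In the odd case, none of its rules is deleted and its inputs can only grow. This proves the claim. The output predicate is reached by the empty path, which is even. □

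We write $L_j\to L$ if, for every $c$, almost all $L_j$ agree with $L$ up to size $c$.

**Lemma 2** *Let $b\ge1$, and let $S_1,S_2,\dots$ be systems with at most $k$ rules and the same output arity. There are $\ell\ge b$, a system $S$, and a subsequence along which $S_j|\ell=S$ and $L(S_j)\to L(S)$. Along it, $\nu(S)\le\nu(S_j)$, and equality implies $L(S)\subseteq L(S_j)$.*

*Proof.* Pass to a subsequence with a constant number of ordinary rules, and number these rules. Pass to a further subsequence on which, for each $i$, the length of the $i$-th rule is constant or tends to infinity. Let $\ell\ge b$ bound the constant lengths. By Lemma 1(2), we may also assume that $S_j|\ell$ is a fixed system $S$.

For every $\ell'\ge\ell$, almost all $j$ satisfy $S_j|\ell'=S$. So Lemma 1(1) gives $L(S_j)\to L(S)$.

Every rule counted by $\nu(S)$ is counted by $\nu(S_j)$. If the counts agree, $S_j$ has no negative rule longer than $\ell$, and Lemma 1(3) applies. □

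### 3.3 Teams and Counterexamples

We use Gold's model [4]. A target is a non-empty set of objects, and empty members of a class are ignored. Objects have a computable size, and the finitely many objects of each size can be listed. A *text* for $L$ is an infinite sequence whose range is $L$. An inductive inference machine (IIM) is a computable map from finite sequences to hypotheses. It *learns* $L$ if, on every text for $L$, its outputs converge to one description of $L$.

In the counterexample model (cf. [8, 9]), each round has three steps. The learner reads the next element of a text and conjectures a set $H$. A teacher then returns an arbitrary element of $H\setminus L$, or "none" if $H\subseteq L$. The conjectures must again converge to one description of $L$.

**Definition 3** *$\mathrm{team}(\mathcal C)$ is the least number of IIMs such that every target in $\mathcal C$ is learned by one of them. $\mathrm{cex}(\mathcal C)$ is the least $e$ such that one computable learner learns all targets in $\mathcal C$, on all texts and with all teachers, and receives a counterexample in at most $e$ rounds.*

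Our lower bounds share one format. Given *quotas* $d_1,\dots,d_h\ge0$, put $I=\{1,\dots,h\}\times\{2,3,\dots\}$. For $F\subseteq I$, let $F_i=\{j\mid(i,j)\in F\}$. Call $F$ *admissible* if $|F_i|\le d_i$ for all $i$. Call $\iota\in I\setminus F$ *addable* to $F$ if $F\cup\{\iota\}$ is admissible.

**Definition 4** *A* family of depth $d=d_1+\dots+d_h$ *assigns a non-empty set $L_F$ to each admissible $F$. It is required that, for every object $x$, there is a finite $J(x)\subseteq I$ such that the truth of $x\in L_F$ depends only on $F\cap J(x)$.*

*The family is* descending *if $F\subsetneq G$ implies $L_G\subsetneq L_F$. It is* fragile *if there are sets $K_\iota$, $\iota\in I$, such that, for all admissible $F\subseteq G$:*

- *(F1) $L_F\cap K_\iota$ is empty if $\iota\in F$, and non-empty if $\iota$ is addable to $F$;*
- *(F2) $L_F\setminus L_G\subseteq\bigcup_{\iota\in G\setminus F}K_\iota$.*

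The next two lemmas hold for arbitrary hypotheses and for non-computable learners. The first one (cf. [3]) is proved with locking sequences [2].

**Lemma 3** *Let $\mathcal C$ contain a descending family of depth $d$. No learner that outputs lists of at most $d$ hypotheses has, on every text for every target, a correct hypothesis on almost all of its lists. In particular, $\mathrm{team}(\mathcal C)\ge d+1$. Moreover, no randomized learner succeeds with probability greater than $1/(d+1)$ on every text for every target.*

*Proof.* The case $d=0$ is trivial. Otherwise, suppose such a learner exists. For a list learner, let $w(\tau,L)$ be $1/d$ if its list on input $\tau$ describes $L$, and 0 otherwise. For a randomized learner, let $w(\tau,L)$ be the probability that its output on $\tau$ describes $L$. In both cases $\sum_Lw(\tau,L)\le1$, and $w(\tau,L)>1/(d+1)$ for almost all prefixes $\tau$ of any text for a target $L$.

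Say that a finite sequence over $L$ *locks* $L$ if all its extensions $\tau$ over $L$, including itself, satisfy $w(\tau,L)>1/(d+1)$. Every finite sequence over $L$ extends to one that locks $L$. Otherwise we could alternately extend to a violation and append the next element of $L$, producing a text with infinitely many violations.

Start with $F=\emptyset$ and a sequence that locks $L_F$. While $|F|<d$, add to $F$ an addable $\iota$ that lies outside $J(x)$ for all $x$ in the sequence. The sequence is still over the new $L_F$, so extend it to lock this set as well. All earlier sets contain the new one and therefore remain locked. In the end, one sequence gives weight greater than $1/(d+1)$ to $d+1$ distinct sets, a contradiction. □

**Lemma 4** *If $\mathcal C$ contains a fragile family of depth $d$, then $\mathrm{cex}(\mathcal C)\ge d$.*

*Proof.* Fix a successful learner. An adversary maintains an admissible $F$ and a cofinite $J\subseteq I$, initially $F=\emptyset$ and $J=I$. The invariant is that the dialogue so far is legal for every target $L_G$ with $G$ admissible and $F\subseteq G\subseteq F\cup J$.

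While $|F|<d$, the adversary presents a text for $L_F$, removing $J(x)$ from $J$ whenever it presents $x$. It answers a conjecture $H$ by the first applicable case.

1. $H$ meets $K_\iota$ for some addable $\iota\in J$. It returns an element of $H\cap K_\iota$, adds $\iota$ to $F$, and continues with a text for the new $L_F$.
2. There is $y\in H\setminus L_F$. It returns $y$ and removes $J(y)$ from $J$.
3. Otherwise it returns "none".

These answers preserve the invariant by (F1), by the choice of $J(y)$, and by (F2), respectively.

Suppose that case 1 ceases to occur while $|F|<d$. Then the infinite dialogue is legal for $L_F$, so the learner eventually conjectures $L_F$. At that time $J$ contains an addable element, and case 1 applies by (F1). This is a contradiction. Hence case 1 occurs $d$ times, and the dialogue can then be completed for the final target $L_F$. □

### 3.4 Learnability

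We next describe two learners. Both will also be used for wrappers.

An *indexed family* is a uniformly decidable sequence of sets $H_0,H_1,\dots$. Call a member $L$ *protected* if there is a constant $c$ with the following property: whenever a member $H$ agrees with $L$ up to size $c$ and $x\in L\setminus H$, there is $y\in H\setminus L$ with $|y|\le|x|+c$.

**Lemma 5** *For every indexed family, one IIM learns all protected members.*

*Proof.* Write $H^{\le t}$ for the set of elements of $H$ of size at most $t$.

> **IIM $M$:** Let $T$ be the set of the first $t$ examples. Say that $j$ *beats* $i$ if $j\le t$, $T\subseteq H_j$, $H_j^{\le2t}\subseteq H_i$, and $H_i^{\le t}\not\subseteq H_j$. Output the least unbeaten $i\le t$ with $T\subseteq H_i$, or 0 if there is none.

Let $L$ be protected with constant $c$, and let $e$ be its least index. Consider $i<e$. If $L\not\subseteq H_i$, then eventually $T\not\subseteq H_i$. If $L\subsetneq H_i$, then $e$ beats $i$ for all large $t$.

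Now let $t\ge c$ be so large that $L^{\le c}\subseteq T$, and suppose that $j$ beats $e$. Then $H_j$ agrees with $L$ up to size $c$ and misses an element of $L^{\le t}$. So $H_j\setminus L$ has an element of size at most $t+c\le2t$, contradicting $H_j^{\le2t}\subseteq L$. Hence $M$ converges to $e$. □

The second learner is a closure algorithm (cf. [12]) whose underlying class grows with each counterexample.

**Lemma 6** *Fix $k$ and an output arity. There is a computable learner that conjectures systems and, given $b_0\ge1$, learns $L(S)$ for every system $S$ with at most $k$ rules. The number of counterexamples it receives is at most the number of negative rules of $S$ longer than $b_0$.*

*Proof.* Let $\mathcal S_b$ consist of the systems with at most $k$ rules and no negative rule longer than $b$. For finite $T$, put
$$C(b,T)=\bigcap\{L(S')\mid S'\in\mathcal S_b,\ T\subseteq L(S')\},$$
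where the empty intersection is the set of all tuples.

Let $\ell\ge b$ bound the sizes in $T$. If $S'$ takes part in the intersection, then so does $S'|\ell$, and $L(S'|\ell)\subseteq L(S')$ by Lemma 1. So the intersection can be restricted to a finite, computable set of systems. Unions are expressed by rules $q(\bar x)\leftarrow q_i(\bar x)$, and complements by negation rules. Thus a system for $C(b,T)$ is computable from $(b,T)$.

> **Learner $N$:** Start with $b=b_0$ and $T=\emptyset$. If the next example lies outside $C(b,T)$, replace $T$ by the set of all examples read. Conjecture $C(b,T)$. On a counterexample $y$, replace $b$ by the maximum $b'$ of $b$, $|y|$, and the sizes in $T$. Then replace $T$ by the set of all examples read.

Consider a counterexample $y$. By Lemma 1(1), $L(S|b')$ contains $T$ but not $y$. Since $y\in C(b,T)$, we have $S|b'\notin\mathcal S_b$. So $S$ has a negative rule whose length lies in $(b,b']$. These intervals are disjoint for different rounds and lie above $b_0$. This proves the bound.

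Let $b$ now have its final value, and put $L=L(S)$. We claim that $L\subseteq C(b,T_0)$ for some finite $T_0\subseteq L$. Otherwise there are $S_j\in\mathcal S_b$ with $L^{\le j}\subseteq L(S_j)$ and $L\not\subseteq L(S_j)$. Lemma 2 gives $\ell\ge b$ and a limit system $S^*=S_j|\ell$ along a subsequence. Convergence yields $L\subseteq L(S^*)$, and Lemma 1(3) yields $L(S^*)\subseteq L(S_j)$. This is a contradiction.

If $T$ changed infinitely often, it would eventually contain $T_0$, after which no example could change it. So the conjectures converge. The final one contains all examples and receives no counterexample. Hence it equals $L$. □

**Theorem 1** *For $0\le m<k$, we have $\mathrm{team}(\mathcal L^{k,m})=m+1$ and $\mathrm{cex}(\mathcal L^{k,m})=m$.*

*Proof.* For the lower bounds, take the single quota $d_1=m$ and
$$L_F=\Sigma^+\setminus\{a^j\mid j\in F_1\}.$$
This language is defined by $p(x)\leftarrow\mathit{not}\ q(x)$ and the facts $q(a^j)$, $j\in F_1$. The family is descending, and it is fragile with $K_{(1,j)}=\{a^j\}$. Lemmas 3 and 4 apply.

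Lemma 6 gives $\mathrm{cex}(\mathcal L^{k,m})\le m$. To construct the team, let $\mathcal H_r$ be the indexed family of all $L(S)$ such that $S$ has at most $k$ rules and $\nu(S)\le r$. Given a target $L$, let $r\le m$ be least with $L\in\mathcal H_r$. By Lemma 5, it suffices to show that $L$ is protected in $\mathcal H_r$.

Suppose it is not. For every $c$, there is then a system $S_c$ with at most $k$ rules and $\nu(S_c)\le r$ whose language agrees with $L$ up to size $c$ but does not contain $L$. Lemma 2 gives a subsequence with a limit system $S$, and $L(S)=L$. By the minimality of $r$, we have $\nu(S)\ge r\ge\nu(S_c)$. Hence $L\subseteq L(S_c)$ by Lemma 2, a contradiction. □

Choosing a team member at random gives success probability at least $1/(m+1)$. By Lemma 3, this is optimal.

## 4 Wrappers for HTML Documents

From now on, $\Sigma$ contains two distinct letters $a$ and $b$, and $n\ge1$ is fixed.

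### 4.1 Semantics of Island Wrappers

We number the anchor languages in the order in which they are used. Thus $A_{2t-1}$ and $A_{2t}$ are the left and right anchor languages of the $t$-th field. The rules in Figure 3 of [6] then have the following meaning.

**Definition 5** *An island wrapper is a tuple $A=(A_1,\dots,A_{2n})$ of subsets of $\Sigma^+$. An $A$-parse of a document $D$ is a factorization*
$$D=z_1u_1z_2u_2\cdots z_{2n}u_{2n}z_{2n+1}$$
*into non-empty words such that $u_i\in A_i$ for all $i$, and $z_i$ has no factor in $A_i$ for $2\le i\le2n$.*

A parse extracts the tuple $(z_2,z_4,\dots,z_{2n})$. We record this in two ways.

- The set $\mathrm{view}(A)$ consists of the objects $(z_2,z_4,\dots,z_{2n};D)$ arising from $A$-parses. These do not reveal positions.
- The set $\mathrm{mark}(A)$ consists of the corresponding *marked documents* $(z_1u_1,\ z_2,\ u_2z_3u_3,\ z_4,\ \dots,\ z_{2n},\ u_{2n}z_{2n+1})$. These reveal the positions of the fields, but not the extent of the anchors.

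Objects of the first kind are documents together with $n$ of their factors. Both kinds have size $|D|$. Membership of an object depends only on the anchor words of length at most $|D|$.

Let $\mathcal W^{k,m}$ be the class of wrappers all of whose anchor languages lie in $\mathcal L^{k,m}$. Let $\mathcal W^k_{\rm fin}\subseteq\mathcal W^{k,0}$ be the class with at most $k$ words per anchor language, which is the class in Theorem 11 of [6]. Throughout, put
$$\mu=\max\{0,\min\{m,k-2\}\}.$$

### 4.2 Two Properties of Island Wrappers

The first lemma makes the observation about Figure 1 general: when new anchors cause a loss, they also cause a gain that is not much larger.

**Lemma 7** *Let $A$ and $A'$ be wrappers such that, for all $i$, $A_i\subseteq A_i'$ and $A_i\cap\Sigma=A'_i\cap\Sigma$. Suppose that some $A$-parse of a document $D$ is not an $A'$-parse. Then some document of length at most $|D|+c_A$ has an $A'$-parse and no $A$-parse. Here $c_A$ depends only on $A$.*

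*Proof.* Let $t_h$ be a shortest word of $A_h$, and put $c_A=2n+1+\sum_h|t_h|$.

In the given parse, all $u_h$ belong to $A'_h$. So for some $i$ with $2\le i\le2n$, the word $z_i$ has a factor $v\in A'_i$. Since $z_i$ has no factor in $A_i$, neither has $v$.

Let $e_h$ be the first letter of $z_h$. For $2\le h\le2n$ we have $e_h\notin A_h$, and hence $e_h\notin A'_h$. Let $D'$ arise from $e_1t_1\cdots e_{2n}t_{2n}e_{2n+1}$ by replacing $t_i$ with $v$. This factorization is an $A'$-parse, and $|D'|\le|D|+c_A$.

In any $A$-parse, at least $i+\sum_{h<i}|t_h|$ letters precede the $i$-th anchor, and at least $2n+1-i+\sum_{h>i}|t_h|$ letters follow it. These are exactly the numbers of letters before and after $v$ in $D'$. The $i$-th anchor of an $A$-parse of $D'$ would therefore be a factor of $v$, which is impossible. □

The second lemma explains the term $k-2$.

**Lemma 8** *Let $A\in\mathcal W^{k,m}$ have a parse. Then a wrapper with the same sets $\mathrm{mark}$ and $\mathrm{view}$ is given by anchor systems $S_1,\dots,S_{2n}$ that have at most $k$ rules each and satisfy $\nu(S_i)\le\mu$.*

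*Proof.* Since $A$ has a parse, each $A_i$ with $i\ge2$ misses a letter. If $A_1$ contains all letters, then $\Sigma^+A_1=\Sigma^+\Sigma^+$. In that case we may take the single fact $p(x)$ as $S_1$.

It remains to show that a system $S$ with at most $k$ rules and $\nu(S)\ge\max\{1,k-1\}$ accepts all letters. Such a system has a negation rule, and all its other rules are negative and have length at least 2. The output predicate $p$ is not negative, because no cycle contains a negation edge. Yet $p$ heads some rule, because a negative predicate is reachable from it. So the negation rule is $p(x)\leftarrow\mathit{not}\ q(x)$. All rules for $q$ have length at least 2. Hence $q$ holds for no letter, and $p$ holds for all letters. □

### 4.3 Learning Island Wrappers by Teams

**Theorem 2** *For all $k\ge1$ and $m\ge0$,*
$$\mathrm{team}(\mathrm{mark}(\mathcal W^{k,m}))=\mathrm{team}(\mathrm{view}(\mathcal W^{k,m}))=2n\mu+1.$$
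*The members of the optimal teams can be chosen to conjecture island wrappers.*

*Proof.* For the lower bound we may assume $\mu\ge1$. Take $2n$ quotas, all equal to $\mu$. For admissible $F$, put $E_i=\Sigma^+\setminus\{a^j\mid j\in F_i\}$ and
$$A^F_i=bE_i\quad(i\text{ odd}),\qquad A^F_i=E_ib\quad(i\text{ even}).$$
For odd $i$, this language is defined by $p(bx)\leftarrow r(x)$, $r(x)\leftarrow\mathit{not}\ q(x)$, and the facts $q(a^j)$, $j\in F_i$. The even case is symmetric. There are at most $\mu+2\le k$ rules, at most $\mu\le m$ of them negative. So $A^F\in\mathcal W^{k,m}$.

Every excluded word $ba^j$ contains the anchor $ba$, and every excluded word $a^jb$ contains the anchor $ab$. Hence the conditions on the $z_i$ do not depend on $F$. Enlarging $F$ can therefore only remove parses.

Now let $(i,j)$ be addable to $F$. Consider the $A^F$-parse with $z_h=a$ and $u_h=ba$ for odd $h$, and $z_h=b$ and $u_h=ab$ for even $h$, except that the letter $a$ in $u_i$ is replaced by $a^j$. It extracts $(b,\dots,b)$ from a document $D$ with exactly $3n$ occurrences of $b$.

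Take any wrapper of the family and any parse of $D$ that extracts this tuple. Each of the $2n$ anchors and each of the $n$ fields contains a $b$, and hence exactly one. Left anchors begin with their $b$, and right anchors end with theirs. This determines the parse. So the object $(b,\dots,b;D)$ and its marked version are lost when $(i,j)$ is added to $F$.

Thus the sets $\mathrm{mark}(A^F)$ and $\mathrm{view}(A^F)$ both form descending families of depth $2n\mu$, with $J(x)=\{(i,j)\in I\mid j\le|x|\}$. Lemma 3 gives the lower bound.

For the upper bound, write $[A]$ for either $\mathrm{mark}(A)$ or $\mathrm{view}(A)$. Let $\mathcal H_r$ be the indexed family of all $[A]$ such that $A$ is given by systems $S_1,\dots,S_{2n}$ with at most $k$ rules each and $\sum_i\nu(S_i)\le r$. For a target $L$, let $r$ be least with $L\in\mathcal H_r$. Lemma 8 gives $r\le2n\mu$. By Lemma 5, it suffices to show that $L$ is protected in $\mathcal H_r$.

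Suppose it is not. For each $c$, there is then a wrapper $A^c$, given by systems $S^c_i$ as in the definition of $\mathcal H_r$, such that

- $[A^c]$ agrees with $L$ up to size $c$, and
- for some $x_c\in L\setminus[A^c]$, the set $[A^c]\setminus L$ has no element of size at most $|x_c|+c$.

Apply Lemma 2 to the $2n$ coordinates in turn. We obtain a subsequence and limit systems $S_i$, which define a wrapper $A$. Since $A_i^c\to A_i$ for all $i$, we have $[A]=L$. The minimality of $r$ gives
$$r\le\sum_i\nu(S_i)\le\sum_i\nu(S_i^c)\le r.$$
So $\nu(S_i)=\nu(S^c_i)$ in every coordinate, and Lemma 2 yields $A_i\subseteq A^c_i$.

Choose $c\ge c_A$ in the subsequence so large that $A_i$ and $A_i^c$ contain the same letters for all $i$. An $A$-parse that produces $x_c$ is not an $A^c$-parse. By Lemma 7, $[A^c]\setminus L$ has an element of size at most $|x_c|+c_A$. This is a contradiction. □

In the marked texts of [6], each tuple is displayed with only one vector of positions per document, and only the view must be identified. Theorem 2 holds in that format, too. For the upper bound, discard the positions. For the lower bound, run the proof of Lemma 3 on those sequences over $\mathrm{mark}(A^F)$ that display no tuple at two places in the same document, and attach the weights to views. Every such sequence extends to a marked text, and the views along the chain are distinct.

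**Corollary 1** *For every $k$, island wrappers whose anchor languages are defined by length-bounded EFSs with at most $k$ rules are learnable from text, with or without positions. With length-bounded AEFSs in place of EFSs, they are learnable if and only if $k\le2$.*

The first statement has an abstract version. A class has *finite elasticity* [15, 11] if there are no words $x_0,x_1,\dots$ and members $L_1,L_2,\dots$ with $x_0,\dots,x_{j-1}\in L_j$ and $x_j\notin L_j$ for all $j\ge1$.

**Theorem 3** *Island wrappers whose anchor languages come from an indexed family of finite elasticity are learnable from text, with or without positions.*

*Proof.* The sets $[A]$ form an indexed family. Suppose that a target $L$ is not protected, and choose $A^c$ and $x_c$ as in the preceding proof. By a diagonal argument, there are a subsequence and sets $A_i\subseteq\Sigma^+$ with $A^c_i\to A_i$ for all $i$. Then $[A]=L$.

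Suppose that, for some $i$, infinitely many $A_i^c$ fail to contain $A_i$. Start with any $x_0\in A_i$. Given $x_0,\dots,x_{j-1}\in A_i$, choose one of those sets that contains them as $L_j$, and choose $x_j\in A_i\setminus L_j$. This contradicts finite elasticity.

Hence $A_i\subseteq A_i^c$ for all $i$ and all large $c$ in the subsequence. Lemma 7 gives the same contradiction as before, and Lemma 5 applies. □

### 4.4 Learning Island Wrappers with Counterexamples

Learnability from text does not mean that wrong extractions can be avoided. The next theorem counts the unavoidable ones.

**Theorem 4** *For all $k\ge1$ and $m\ge0$,*
$$\mathrm{cex}(\mathrm{mark}(\mathcal W^{k,m}))=(2n-1)(k-1)+\mu,\qquad \mathrm{cex}(\mathrm{mark}(\mathcal W^k_{\rm fin}))=(2n-1)(k-1).$$
*The lower bounds hold for arbitrary hypotheses. The upper bounds use systems as hypotheses, which need not be island wrappers.*

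*Proof.* For the lower bounds, take the quotas $d_1=\mu$ and $d_2=\dots=d_{2n}=k-1$. For admissible $F$, let
$$A_i^F=\{bab\}\cup\{ba^jb\mid j\in F_i\}\qquad(2\le i\le2n).$$
Let $A_1^F=b\,(\Sigma^+\setminus\{a^j\mid j\in F_1\})$ if $\mu\ge1$, and $A_1^F=\{ba\}$ if $\mu=0$. Then $A^F\in\mathcal W^{k,m}$, and $A^F\in\mathcal W^k_{\rm fin}$ if $\mu=0$. By Lemma 4, it suffices to show that the family $L_F=\mathrm{mark}(A^F)$ is fragile. The sets $J(x)$ are as in Theorem 2.

No word of $B=\{ba^jb\mid j\ge1\}$ is a factor of another. Hence a marked document has at most one decomposition
$$(y,\ z_2,\ u_2z_3u_3,\ z_4,\ \dots,\ z_{2n},\ u_{2n}z_{2n+1})$$
into non-empty words with $u_2,\dots,u_{2n}\in B$. Let $U$ be the set of marked documents that have one. A marked document lies in $L_F$ exactly if it lies in $U$ and

- (a) $u_i\in A^F_i$ for $2\le i\le 2n$,
- (b) $z_i$ has no factor in $A_i^F$ for $2\le i\le2n$, and
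- (c) $y\in\Sigma^+A_1^F$.

Put $Y_j=\Sigma(\Sigma\setminus\{b\})^*ba^j$. For $\mu\ge1$ we have
$$\Sigma^+A_1^F=\Sigma^+b\Sigma^+\setminus\bigcup_{j\in F_1}Y_j.$$
Indeed, if a word has two interior occurrences of $b$, the suffix after the first one is not a power of $a$. If it has exactly one, that occurrence must begin the anchor.

Let $K_{(1,j)}$ consist of the elements of $U$ with $y\in Y_j$. For $i\ge2$, let $K_{(i,j)}$ consist of those for which $z_i$ contains $ba^jb$.

Clearly $L_F\cap K_\iota=\emptyset$ for $\iota\in F$. When $F$ grows, (a) is preserved, while (b) or (c) can cease to hold only for elements of $K_\iota$ with $\iota$ newly added. This proves (F2).

Finally, let $(i,j)$ be addable to $F$. Start with $u_1=ba$, all other anchors equal to $bab$, and all $z_h=a$. If $i=1$, change $u_1$ to $ba^j$. Otherwise change $z_i$ to $ba^jb$. The result lies in $L_F\cap K_{(i,j)}$, which completes (F1).

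For the upper bounds, let the target $\mathrm{mark}(A)$ be given by systems $S_i$ as in Lemma 8, with disjoint sets of predicates and output predicates $p_i$. Add the rule
$$\begin{aligned}&w(Z_1U_1,\ Z_2,\ U_2Z_3U_3,\ Z_4,\ \dots,\ Z_{2n},\ U_{2n}Z_{2n+1})\leftarrow\\&\qquad p_1(U_1),\dots,p_{2n}(U_{2n}),\ f_2(Z_2),\dots,f_{2n}(Z_{2n}),\end{aligned}$$
and, for $2\le i\le2n$, the rules
$$f_i(X)\leftarrow\mathit{not}\ g_i(X),\quad g_i(X)\leftarrow p_i(X),\quad g_i(XY)\leftarrow g_i(X),\quad g_i(XY)\leftarrow g_i(Y).$$
With output predicate $w$, this is a system $S$ for $\mathrm{mark}(A)$ with at most $2nk+8n$ rules.

Run the learner of Lemma 6 with this bound on the number of rules, and let $b_0$ be the size of the first example. We count the negative rules of $S$ that are longer than $b_0$.

- The rule for $w$ is not negative, and the rules for the $g_i$ have length at most $2\le b_0$.
- The predicates of $S_1$ are reached only through the edge from $w$ to $p_1$. So $S_1$ contributes at most $\nu(S_1)\le\mu$ rules.
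- Each other $S_i$ contributes at most $k-1$ rules. Otherwise it would consist of $k$ ordinary rules longer than $b_0$ and accept no word of length at most $b_0$. But a parse of the first example contains such a word.

The total is at most $(2n-1)(k-1)+\mu$. Since $\mathcal W_{\rm fin}^k\subseteq\mathcal W^{k,0}$, the second upper bound follows as well. □

## 5 Conclusions

For length-bounded systems with a bounded number of rules, each negative rule costs exactly one team member or one counterexample in the worst case.

Island wrappers separate the two measures. Their built-in negations cost no team members, because by Lemma 7 a loss caused by a long anchor comes with a gain. They do cost counterexamples, namely $(2n-1)(k-1)$, even for finite anchor languages. Letting $k$ and $m$ grow also strengthens Theorem 10 of [6]: no finite team learns all length-bounded island wrappers, and no fixed number of counterexamples suffices to learn their marked documents.

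Our learners use exhaustive search, and we make no claim about their efficiency. Two further questions remain open. One is the exact number of counterexamples when positions are withheld. The other is whether the bounds of Theorem 4 can be met by a learner that conjectures only island wrappers.
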